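\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\tstar}{t^{\star}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{How much coverage does an unknown censoring model cost?\\
Cause-of-failure prediction sets without an estimation penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
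\maketitle

\begin{abstract}
Prediction sets for a competing-risks label must be calibrated on data in which censoring hides some labels. Yang and Zhao (2026) prove that weighting by an estimated censoring model gives coverage at least $1-\alpha-\Delta_w$, where $\Delta_w$ is first order in the estimation error. We give a sequential procedure whose floor depends only on the approximation error of a class of censoring models. If the truth is one of $M$ arbitrary models bounded below by $g$, coverage lies between $1-\alpha$ and $1-\alpha+O\{\log(M\log n)/(ng)\}$ at every sample size, and the threshold concentrates at the oracle level. No outcome model is assumed. For large classes this rate is optimal, while $\Delta_w$ can be as large as its square root for every estimator. The floor $1-\alpha$ also holds for Cox censoring with $d$ unknown coefficients and an unknown continuous baseline, with excess coverage $O(d\log^2N/N)$ from $N$ subjects.
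\end{abstract}

\section{Introduction}
\label{sec:intro}

A cause-of-failure prediction set should contain a subject's status at a fixed horizon with probability $1-\alpha$. Censoring hides that status for some calibration subjects, and those who remain are not representative. Weighting them by the inverse of the censoring survival function $G$ corrects the selection, but $G$ is rarely known.

Yang and Zhao (2026, Theorem~1) bound the cost of replacing $G$ by an estimate $\Ghat$. When both are at least $g$, their weighted conformal set has coverage at least
\begin{equation}\label{eq:yz}
1-\alpha-\Delta_w,\qquad
\Delta_w=\frac1{2\kappa}\,\E\Big|\frac{G}{\Ghat}-\kappa\Big|
\le\frac1{g^2}\,\E\sup_{u}\big|\Ghat(u\mid X)-G(u\mid X)\big|,
\qquad \kappa=\E\frac{G}{\Ghat},
\end{equation}
where the ratio is evaluated at the time the label is determined. The penalty depends on the unknown $G$, and it remains when the censoring model is correctly specified, since that model still has to be fitted.

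We show that the fitting error can be removed from the floor, at a price in over-coverage equal to its square. There are three contributions.
\begin{enumerate}
\item \emph{A floor with no estimation term, and a ceiling.} For any totally bounded class of censoring models, Theorem~\ref{thm:main} gives a floor that involves only the distance from $G$ to the class. The floor is $1-\alpha$ when the class contains $G$. The excess coverage is then of order $\log(M\log n)/(ng)$, where $M$ is a covering number. The class need not be linear, convex or stratified, and the law of the outcome is unrestricted.

\item \emph{Finite-sample validity under Cox censoring.} Theorem~\ref{thm:cox} obtains the floor $1-\alpha$ and a ceiling of nearly the same order when both the relative risk and the baseline hazard are unknown.

\item \emph{A lower bound and a separation.} Theorem~\ref{thm:lower} shows that $\log M/(ng)$ is the optimal order for large classes. On the same laws, every estimator has worst-case $\Delta_w$ of order at least $\{\log M/(ng)\}^{1/2}$. No choice of $\Ghat$ in \eqref{eq:yz} therefore recovers our rate.
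\end{enumerate}

\begin{table}[ht]
\centering
\caption{Guarantees when $G$ is one of $M$ given models and no outcome model is assumed.}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & weighted (Yang and Zhao) & sequential (this paper)\\
\midrule
floor & $1-\alpha-\Delta_w$ & $1-\alpha$\\
worst-case penalty & at least of order $\{\log M/(ng)\}^{1/2}$ & $0$\\
ceiling & not claimed & $1-\alpha+O\{\log(M\log n)/(ng)\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The floor \eqref{eq:yz} builds on Tibshirani et al.\ (2019), Lei and Cand\`es (2021) and Yi et al.\ (2025). Doubly robust calibration replaces its penalty by a product of censoring-model and outcome-model errors. Farina et al.\ (2026) and Mao (2026, Theorem~3) prove such floors under censoring, with an additional sampling term. Paul et al.\ (2025) remove the sampling term for missing and coarsened outcomes. These products are of second order only when the outcome model is also consistent.

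Errors of order $1/n$ are known for covariate shifts with special structure. Bhattacharyya and Barber (2024) treat finitely many groups, and Gibbs et al.\ (2025) treat a finite-dimensional linear class of shifts. In point estimation, Han and Wang (2013) and Kim et al.\ (2022) protect against many propensity models at once. The closest in spirit is Gu et al.\ (2026), who reduce bias by balancing against the class of one nuisance function without estimating the other.

Our tools have several sources. The pseudo-outcomes are those of Robins and Rotnitzky (1992), and summing them with predictably chosen nuisance functions follows Luedtke and van der Laan (2016). We choose them by defensive forecasting (Vovk et al., 2005), and prove that a choice exists by the minimax argument known as exploration by optimisation (Lattimore and Szepesv\'ari, 2020; Foster et al., 2022). The stopping rule is a form of inverse sampling (Haldane, 1945). The lower bounds use mixtures of the kind found in Robins and Ritov (1997) and Cai and Guo (2017).

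\section{Problem and procedures}
\label{sec:setup}

We use the setting of Yang and Zhao. A subject has covariates $X$, an event time $T>0$, a cause $\varepsilon\in\{1,\dots,K\}$ and a censoring time $C\ge0$. At the horizon $\tstar$ the label is $Y=\varepsilon\1\{T\le\tstar\}$. With $m=T\wedge\tstar$ and $\Delta=\1\{C\ge m\}$, we observe $(X,\,C\wedge m,\,\Delta,\,\Delta Y)$. Write $G(u\mid x)=\Prob(C\ge u\mid X=x)$.

For a real-valued score $s$, put $V=s(X,Y)$, $\Fb(q)=\Prob(V>q)$ and $S_q(x)=\{\ell:s(x,\ell)\le q\}$. A threshold $\qhat$ independent of the test subject has coverage
\[
\cov=\Prob\{Y\in S_{\qhat}(X)\}=1-\E\Fb(\qhat).
\]
Throughout, $0<\alpha\le1/2$ and $n\ge2$. We use five batches of $n$ subjects, three for calibration and two for a pilot.

\paragraph{The censoring class.} Fix $g\in(0,1]$. Let $\Gcal$ be a class of measurable functions $H(u\mid x)\in[g,1]$, non-increasing and left-continuous in $u\in[0,\tstar]$, with $H(0\mid x)=1$. Its approximation error is
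\[
\delta=\inf_{H\in\Gcal}\ \E\sup_{u\le\tstar}|H(u\mid X)-G(u\mid X)|.
\]
Take $M$ members that form a $1/(2n^2)$-net of $\Gcal$ in the supremum norm. Round each to $\min\{1,(\lfloor2n^2H\rfloor+1)/(2n^2)\}$, and call the resulting list $\Gcal^\circ$. Its members are left-continuous step functions of $u$, and one of them satisfies
\begin{equation}\label{eq:net}
\E\sup_{u\le\tstar}|H(u\mid X)-G(u\mid X)|\le\delta+n^{-2}.
\end{equation}

\paragraph{Pseudo-outcomes.} Given $X=x$, let $0=t_0<\dots<t_J=\tstar$ be the coarsest grid such that every member of $\Gcal^\circ$ is constant on each $(t_{j-1},t_j]$. Reduce the observation to a \emph{record} $o$. If $\Delta=0$, the record gives the $j$ with $C\in[t_{j-1},t_j)$. If $\Delta=1$, it gives $Y$ and the $j$ with $m\in(t_{j-1},t_j]$. There are finitely many possible records.

For a target $h(x,\ell)\in[0,1]$, a model $H\in\Gcal^\circ$ and coefficients $a\in[0,1]^J$, define
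\begin{equation}\label{eq:psi}
\psi_{H,a}(o)=h(x,Y)Z_J-\sum_{j=1}^Ja_j(Z_j-Z_{j-1}),
\qquad
Z_j=\frac{\1\{C\ge m\wedge t_j\}}{H(m\wedge t_j\mid x)}.
\end{equation}
This is a function of the record. If $H=G$, its mean is $\E h(X,Y)$ for every $a$. The procedure uses the freedom in $a$ to construct one pseudo-outcome $\phi$ whose running sum tracks those of all the models.

\paragraph{The recursion.} Let $\Ecal$ be the set of indices $k=(H,\sigma,b)$ with $H\in\Gcal^\circ$, $\sigma=\pm1$ and $b\in\{1,\dots,\lceil\log n\rceil\}$. Put
\[
\mathcal A_k=\Big\{a\in[0,1]^J:\sum_{j<J}|a_{j+1}-a_j|\le b\Big\},\qquad
\nu_k=\frac{e^{-b}}g,\qquad \eta=\frac g5,\qquad L=\frac{\log|\Ecal|}{\eta}.
\]
For a function $\phi$ of the record and $a^k\in\mathcal A_k$, define the discrepancy
\[
D_k(o)=\sigma\{\phi(o)-\psi_{H,a^k}(o)\}-\nu_k .
\]
Subjects are processed in order, subject $i$ with a target $h_i$. Let $p$ be the probability vector with $p_k\propto\exp(\eta\sum_{j<i}D_{k,j})$. Using $p$ and $X_i$, but not the record of subject $i$, choose $\phi$ with $|\phi|\le1/g$ and $a^k\in\mathcal A_k$ so that
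\begin{equation}\label{eq:feas}
\sum_{k\in\Ecal}p_k\exp\{\eta D_k(o)\}\le1\qquad\text{for every possible record }o.
\end{equation}
This is a finite-dimensional convex feasibility problem, and Lemma~\ref{lem:feas} shows that it is solvable. We take the solution of least Euclidean norm, which is a measurable choice. Then read the record $o_i$ and set
\[
D_{k,i}=D_k(o_i),\qquad W_i=W_{i-1}+\phi(o_i),\qquad W_0=0.
\]

\paragraph{The sequential procedure.} Take thresholds $+\infty=q_0\ge q_1\ge q_2\ge q_3=-\infty$. Run the recursion through the $3n$ calibration subjects, with target $\1\{q_l<s(x,\ell)\le q_{l-1}\}$ in batch $l=1,2,3$. With $\upsilon$ independent and uniform on $[0,1)$, put
\begin{equation}\label{eq:stop}
\beta=n\alpha-L-7/g,\qquad
\tau=3n\wedge\min\{i\ge0:W_i\ge\beta\},\qquad
\qhat=q_{\lfloor\tau/n+\upsilon\rfloor},
\end{equation}
and output $S_{\qhat}(X)$. Each subject processed adds a small amount of miscoverage, and the procedure stops when the estimated total reaches its budget.

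\paragraph{The pilot.} The choice of $q_1,q_2$ controls the variability of $\qhat$. Let
\[
z=\log\{n^2(K+1)\},\qquad \omega=n^{-1}\big\{L+(7+2z)/g+(18nz/g)^{1/2}\big\}.
\]
The candidate thresholds are $\pm\infty$ and the $n(K+1)$ scores $s(X_i,\ell)$ in the first pilot batch. For each finite candidate $q$, estimate $\Fb(q)$ by $W_n/n$ from a separate run of the recursion on the second pilot batch, with target $\1\{s>q\}$. At $\pm\infty$ use the known values. Let $q_1$ and $q_2$ be the candidates whose estimates are nearest to $\alpha-6\omega$ and $\alpha+6\omega$, except that $q_1=+\infty$ if $\alpha\le6\omega$. Exchange them if they are out of order.

\begin{assumption}[Independent censoring]\label{as:indep}
$C$ is independent of $(T,\varepsilon)$ given $X$.
\end{assumption}

\begin{assumption}[Sample splitting]\label{as:split}
The pilot, calibration and test subjects are i.i.d. The score and the model class are fixed, or are built from independent training data on which we condition.
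\end{assumption}

\section{A coverage floor and ceiling for the sequential procedure}
\label{sec:main}

\begin{lemma}[One pseudo-outcome for all models]\label{lem:feas}
Problem \eqref{eq:feas} always has a solution. Consequently, for every data sequence, every $k\in\Ecal$ and every $i$,
\begin{equation}\label{eq:regret}
\sum_{j\le i}D_{k,j}\le L.
\end{equation}
\end{lemma}

\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}

The right side of \eqref{eq:regret} does not grow with $i$. This is what produces a coverage error of order $1/n$.

\begin{theorem}[Coverage under an unknown censoring model]\label{thm:main}
Let Assumptions~\ref{as:indep} and~\ref{as:split} hold. Put $\Pi=3\delta\{3+\log(1/\delta)\}/g$, with $\Pi=0$ when $\delta=0$.
\begin{enumerate}
\item[\rm(i)] For any $q_1\ge q_2$ independent of the calibration and test subjects,
\[
1-\alpha-\Pi\ \le\ \cov\ \le\ 1-\alpha+3\Pi+\frac{10\log(2M\lceil\log n\rceil)+23}{ng}.
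\]
In particular, $\cov\ge1-\alpha$ whenever $G\in\Gcal$.
\item[\rm(ii)] If $\delta=0$, $V$ has a continuous distribution and $q_1,q_2$ come from the pilot, then
\[
\Prob\big\{|\Fb(\qhat)-\alpha|\le12\omega\big\}\ge1-4/n.
\]
Here $\omega\wedge1$ is at most an absolute constant times $\{\log(nMK)/(ng)\}^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}

Part (i) requires positivity of the candidates but not of $G$, and it allows ties in both times and scores. Marginal coverage alone could be attained by randomising between the empty and full sets, which is why part (ii) is needed. It says that, with high probability, the set returned is an oracle set for a level within $12\omega$ of $\alpha$. Its continuity condition can be met by jittering the score.

\begin{corollary}[Rate]\label{cor:rate}
Let $\Gcal$ be indexed by a bounded subset of $\mathbb R^d$, with a parametrisation that is Lipschitz in the supremum norm. Under Assumptions~\ref{as:indep} and~\ref{as:split}, if $G\in\Gcal$, then
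\[
1-\alpha\le\cov\le1-\alpha+O\{d\log n/(ng)\}.
\]
The constant depends only on the radius of the parameter set and the Lipschitz constant.
\end{corollary}

\begin{proof} The volume bound for covering numbers gives $\log M=O(d\log n)$. \end{proof}

A Cox model with an unrestricted baseline has no finite net. We eliminate the baseline by grouping subjects into blocks and using only the order in which they leave the risk set, as in the partial likelihood.

\begin{theorem}[Proportional hazards censoring]\label{thm:cox}
Let $\mathcal R$ be a class of functions with values in $[1,\bar r]$. In addition to Assumptions~\ref{as:indep} and~\ref{as:split}, suppose that
\[
G(u\mid x)=\exp\{-r(x)\Lambda(u)\},\qquad u\le\tstar,
\]
for an unknown $r\in\mathcal R$ and an unknown continuous cumulative hazard $\Lambda$. Suppose that $G(\tstar\mid X)\ge g$ and $\Prob(T>\tstar)\ge s_0$ for known $g,s_0>0$. For a large enough absolute constant $c$, put
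\[
B=\Big\lceil\frac{c\,\bar r\log(e/g)}{gs_0}\log\frac{n\bar r}{gs_0}\Big\rceil,\qquad \gamma=\frac1{2n(B+1)}.
\]
Let $M$ be the size of a $\gamma$-net of $\{\log r:r\in\mathcal R\}$ in the supremum norm. The version of the procedure in Appendix~\ref{sec:proofs}, run on $5n$ blocks of $B+1$ subjects, satisfies
\[
1-\alpha\ \le\ \cov\ \le\ 1-\alpha+e^3\,\frac{10\log(2M)+18}{ng}.
\]
If $V$ is continuous, the conclusion of Theorem~\ref{thm:main}{\rm(ii)} holds with $g$ replaced by $e^{-3}g$.
\end{theorem}

\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}

For $r(x)\propto\exp(\vartheta^\top x)$, with $\vartheta$ and $x$ in fixed Euclidean balls of $\mathbb R^d$, we have $B=O(\log n)$ and $\log M=O(d\log n)$ at fixed $g$ and $s_0$. With $N$ subjects in total, the excess coverage is therefore $O(d\log^2N/N)$. No condition on the information matrix is needed.

\section{Lower bounds}
\label{sec:lower}

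A \emph{threshold rule} is any possibly randomised function $\qhat$ of $N$ observed subjects.

\begin{theorem}[Optimality and separation]\label{thm:lower}
Let $g\le1/4$, $M\ge2$ and $\log M\le3Ng$, and put $\theta^2=\log M/(12Ng)$. There are a score and laws $\Prob_0,\dots,\Prob_M$, each satisfying Assumption~\ref{as:indep} with $G\ge g$ and continuous $V$, for which the following hold.
\begin{enumerate}
\item[\rm(i)] Every threshold rule satisfies
\[
\max_{k}\cov_k-\cov_0\ \ge\ \theta^2\,\E_0\min\{\Fb_0(\qhat),1-\Fb_0(\qhat)\}-\tfrac12M^{-1/4}.
\]
\item[\rm(ii)] For every estimator $\Ghat\in[g,1]$ based on $N$ subjects, there is a $k$ such that
\[
\Prob_k(\Delta_w\ge\theta/16)\ge1-M^{-1/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}

Consider a rule that is valid on these laws and has $|\Fb_0(\qhat)-\alpha|\le\alpha/2$ with probability at least $1/2$ under $\Prob_0$. By part (i) it over-covers on one of them by at least $\alpha\theta^2/4-M^{-1/4}/2$. For fixed $\alpha$, large $N$ and $M\ge N^8$, this matches Theorem~\ref{thm:main} up to a constant, jointly in $M$, $N$ and $g$.

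One might hope to measure the approximation error by $\Delta_w$ itself. Write $\Delta_w(H)$ for the penalty in \eqref{eq:yz} at $\Ghat=H$.

\begin{proposition}[The approximation error cannot be $\Delta_w$]\label{prop:no}
There are a score and a class $\Gcal$ of two models for which no sequence of threshold rules has both of the following properties under Assumption~\ref{as:indep}.
\begin{enumerate}
\item[\rm(a)] $\cov\ge1-\alpha$ whenever $\min_{H\in\Gcal}\Delta_w(H)=0$.
\item[\rm(b)] $\Fb(\qhat)\to\alpha$ in probability whenever $G\in\Gcal$ and $V$ is continuous.
\end{enumerate}
\end{proposition}

\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}

\section{Discussion and limitations}

A correct censoring class is enough for finite-sample validity. The analyst need not identify the correct member, and enlarging the class costs only the logarithm of its size.

Under misspecification, $\Pi$ has the factor $g^{-1}$ where the supremum-norm bound in \eqref{eq:yz} has $g^{-2}$, but it also has a logarithm and a larger constant. For a single misspecified model, $\Delta_w$ can be the smaller penalty. The union of the two prediction sets has floor $1-\alpha-\min(\Pi,\Delta_w)$, but loses the ceiling. Proposition~\ref{prop:no} shows that threshold rules cannot avoid such a trade-off.

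The procedure is randomised and splits the sample five ways, and its constants make it conservative unless $ng$ is large. Problem \eqref{eq:feas} grows with $M$, so it is not efficient for high-dimensional classes. We report no experiments. We do not claim optimality for small $M$, or for the logarithms and the dependence on $g$ in Theorem~\ref{thm:cox}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.2em}\setlength{\itemindent}{-1.2em}\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.
\item T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 2017.
\item R. Farina, E. J. Tchetgen Tchetgen and A. K. Kuchibhotla. Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. \emph{Biometrika}, 113, 2026.
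\item D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\item D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\item I. Gibbs, J. J. Cherian and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society Series B}, 87, 2025.
\item Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\item J. B. S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 33, 1945.
\item P. Han and L. Wang. Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100, 2013.
\item M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS}, 119, 2022.
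\item T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\item L. Lei and E. J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society Series B}, 83, 2021.
\item A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44, 2016.
\item L. Mao. Conformal prediction for censored life history data. arXiv:2611.15724, 2026.
\item P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\item M. Paul, A. K. Kuchibhotla and E. J. Tchetgen Tchetgen. Multiply robust conformal risk control with coarsened data. arXiv:2508.15489, 2025.
\item J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
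\item J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, Birkh\"auser, 1992.
\item G. R. Shorack and J. A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\item M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\item R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\item V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\item S. Yang and W. Zhao. When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602, 2026.
\item M. Yi, Z. Xiao, H. J. Wang and Y. Tang. Survival conformal prediction under random censoring. \emph{Stat}, 14, 2025.
\end{list}

\appendix

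\section{Censoring trees and the stopping rule}
\label{sec:trees}

This appendix sets up a description of records that covers both single subjects and blocks, and states three auxiliary lemmas. Their proofs are in Appendix~\ref{sec:proofs}.

A \emph{censoring tree} is a finite rooted tree whose internal nodes are \emph{gates} or \emph{outcome nodes}. A gate $v$ has two children, a censored leaf and a continuation $v^+$. All other leaves are \emph{complete} and carry a value $h\in[0,1]$.

A \emph{mechanism} $H$ assigns a number $H_v\in(0,1]$ to each node other than a censored leaf. It equals $1$ at the root, does not change along edges leaving outcome nodes, and satisfies $H_{v^+}\le H_v$. Given coefficients $a_v\in[0,1]$ at the gates, put
\begin{equation}\label{eq:psitree}
\psi_{H,a}(o)=\frac{y_o}{H_o}-\sum_{v\text{ passed by }o}a_v\Big(\frac1{H_{v^+}}-\frac1{H_v}\Big).
\end{equation}
Here $y_o=h(o)$ at a complete leaf, and $(y_o,H_o)=(a_v,H_v)$ at the censored leaf of $v$. The sum lies in $[0,1/H_o-1]$, so
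\begin{equation}\label{eq:bound}
|\psi_{H,a}(o)|\le1/H_o.
\end{equation}
The records of Section~\ref{sec:setup} are the leaves of a \emph{chain} with gates $1,\dots,J$. The continuation of gate $j$ is an outcome node whose children are the complete leaves $(j,\ell)$ and, if $j<J$, gate $j+1$. Assigning $H(t_{j-1}\mid x)$ to gate $j$ and $H(t_j\mid x)$ to its continuation turns \eqref{eq:psitree} into \eqref{eq:psi}.

Every law $Q$ with full support on the leaves factorises as a pair $(P,G)$. The law $P$ on complete leaves follows the transitions of $Q$ at outcome nodes and passes every gate. The mechanism $G_v$ is the product of the passing probabilities at gates above $v$. Thus $Q$ reaches $v$ with probability $P(v)G_v$. We write $Qf$ and $P[f]$ for expectations.

Let $R=G/H$. Collecting the coefficient of each $a_v$ in \eqref{eq:psitree} gives
\begin{equation}\label{eq:mean}
Q\psi_{H,a}=P[hR]-\sum_{\text{gates }v}P(v)\,a_v(R_{v^+}-R_v).
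\end{equation}
If $a_v=P[y\mid v]$ for a function $y$ on complete leaves, the sum telescopes along each path, and
\begin{equation}\label{eq:mean2}
Q\psi_{H,a}=P[hR+y(1-R)].
\end{equation}
Write $\Hel^2(Q,Q')=\sum_o\{Q(o)^{1/2}-Q'(o)^{1/2}\}^2$, which is at most $\KL(Q\|Q')$.

\begin{lemma}[Second-order remainder]\label{lem:second}
Let $Q=(P,G)$ and $Q'=(P',G')$ have full support, and put $a'_v=P'[h\mid v]$. Then
\[
|Q\psi_{G'\vee g,\,a'}-Q\psi_{G\vee g,\,a'}|\le\frac5g\,\Hel^2(Q,Q').
\]
\end{lemma}

\begin{lemma}[Changing the mechanism]\label{lem:sandwich}
Let $Q=(P,G)$ have full support, let $H\ge g$ be a mechanism, and let $a'$ be any coefficients in $[0,1]$. There are coefficients $a^\pm$ in $[0,1]$ with
\[
Q\psi_{H,a^-}\le Q\psi_{G\vee g,\,a'}\le Q\psi_{H,a^+}.
\]
On a chain, $a^\pm$ can be taken to have total variation at most $b$, at a cost of $e^{-b}/g$ in each inequality.
\end{lemma}

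The last lemma applies to the procedure run on any i.i.d.\ units. Let $\Fcal_i$ be generated by the first $i$ units of a run, and put $\mu_i=\E h_i(X,Y)$.

\begin{lemma}[From pseudo-outcomes to coverage]\label{lem:stop}
Suppose that \eqref{eq:regret} holds. Suppose also that there are indices $k^+,k^-$, of signs $+1,-1$, whose realised pseudo-outcomes $\psi_i^\pm$ satisfy, for any fixed targets,
\begin{equation}\label{eq:moments}
\big|\E[\psi_i^\pm\mid\Fcal_{i-1}]-\mu_i\big|+\nu_{k^\pm}\le\rho,
\qquad \E[(\psi_i^\pm)^2\mid\Fcal_{i-1}]\le\Sigma .
\end{equation}
Then the threshold \eqref{eq:stop} satisfies
\[
1-\alpha-3\Big(\rho-\frac2{ng}\Big)_+\ \le\ \cov\ \le\ 1-\alpha+6\rho+\frac{2L+7/g+3\Sigma/2}{n}.
\]
If $\rho\le2/(ng)$, $\Sigma\le3/g$, $V$ is continuous and the pilot is used, then $|\Fb(\qhat)-\alpha|\le12\omega$ with probability at least $1-4/n$.
\end{lemma}

\section{Deferred proofs}
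\label{sec:proofs}

We use three standard results.
\begin{itemize}
\item A continuous convex--concave function on a product of compact convex subsets of Euclidean spaces has equal min-max and max-min values (Sion, 1958).
\item The empirical distribution function of $n$ uniform variables deviates from the identity by $x$ or more with probability at most $2e^{-2nx^2}$ (Massart, 1990).
\item A martingale starting at $0$, with jumps bounded by $c_0$ and predictable variation at most $v_0$, ever reaches $x$ with probability at most $\exp\{-x^2/(2v_0+2c_0x/3)\}$ (Freedman, 1975; for continuous time, Shorack and Wellner, 1986, Appendix~B).
\end{itemize}

\paragraph{Proof of Lemma~\ref{lem:second}.}
Put $\widetilde G=G\vee g$, $\widetilde G'=G'\vee g$ and $f=\psi_{\widetilde G',a'}-\psi_{\widetilde G,a'}$. Abbreviate $\Hel=\Hel(Q,Q')$.

\emph{Martingale form.} Let $A_v=P'[h\mid v]$ at every node other than a censored leaf, so that $A_{v^+}=A_v$ at gates. Telescoping $A/H$ along the path to $o$ gives
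\[
\psi_{H,a'}(o)=A_{\mathrm{root}}+\sum_{v\to v'}\frac{A_{v'}-A_v}{H_v},
\]
where the sum is over the edges of the path that leave outcome nodes. Hence $f=\sum_{v\to v'}w_v(A_{v'}-A_v)$ with $w_v=1/\widetilde G'_v-1/\widetilde G_v$. Under $Q'$ these terms are martingale differences. If $s_v$ is the conditional variance of $A_{v'}$ given $v$, then
\[
Q'f=0,\qquad Q'f^2=\sum_{\text{outcome nodes }v}P'(v)\,G'_vw_v^2s_v .
\]

\emph{Variance.} We have
\[
\sqrt{G'_v}\,|w_v|\le\Big|\sqrt{\widetilde G_v}-\sqrt{\widetilde G'_v}\Big|
\Big\{(\widetilde G_v\widetilde G'_v)^{-1/2}+\widetilde G_v^{-1}\Big\}
\le\frac2g\Big|\sqrt{G_v}-\sqrt{G'_v}\Big|.
\]
Write $u\preceq v$ if $u$ lies on the path from the root to $v$. Put $\Gamma_v=\max_{u\preceq v}(\sqrt{G_u}-\sqrt{G'_u})^2$, and write $\Gamma_v=\sum_{u\preceq v}\gamma_u$ with increments $\gamma_u\ge0$. Since
\[
\sum_{v\succeq u}P'(v)s_v=P'(u)\,\mathrm{Var}_{P'}(h\mid u)\le P'(u)/4,
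\]
exchanging the sums gives
\[
Q'f^2\le\frac4{g^2}\sum_vP'(v)\Gamma_vs_v\le\frac1{g^2}\sum_uP'(u)\gamma_u=\frac1{g^2}P'[\Gamma].
\]

\emph{Hellinger comparison.} Along a fixed complete path, $G$ and $G'$ define two laws for the gate at which censoring occurs, if any. They give the event of reaching $u$ probabilities $G_u$ and $G'_u$. By the reverse triangle inequality in $\ell_2$, the value of $\Gamma$ at the end of the path is at most the squared Hellinger distance between these laws. Averaging over paths gives $P'[\Gamma]\le\Hel^2(Q'',Q')$, where $Q''=(P',G)$.

Write $Q(o)=\pi(o)\chi(o)$, where $\pi$ is the product of the outcome transitions and $\chi$ the product of the gate transitions. Then $Q'=\pi'\chi'$ and $Q''=\pi'\chi$. The function $\pi\chi'$ is also a law, so $\sum\pi\sqrt{\chi\chi'}\le1$. By Cauchy--Schwarz,
\[
\Big(\sum\sqrt{QQ'}\Big)^2\le\Big(\sum\pi\sqrt{\chi\chi'}\Big)\Big(\sum\pi'\sqrt{\chi\chi'}\Big)\le\sum\sqrt{Q''Q'}.
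\]
As $1-x^2\le2(1-x)$, this yields $\Hel^2(Q'',Q')\le2\Hel^2$. Therefore $Q'f^2\le2\Hel^2/g^2$.

\emph{Conclusion.} By \eqref{eq:bound}, $|f|\le2/g$. Using $Q'f=0$ and Cauchy--Schwarz,
\[
|Qf|=\Big|\sum f(\sqrt Q-\sqrt{Q'})^2+2\sum f\sqrt{Q'}(\sqrt Q-\sqrt{Q'})\Big|
\le\frac{2+2\sqrt2}{g}\Hel^2,
\]
and $2+2\sqrt2<5$. \qed

\paragraph{Proof of Lemma~\ref{lem:sandwich}.}
The ratio $R^0=G/(G\vee g)=1\wedge(G/g)$ starts at $1$ and is non-increasing along paths. So \eqref{eq:mean} gives
\[
P[hR^0]\le Q\psi_{G\vee g,\,a'}\le P[1-(1-h)R^0].
\]
On complete leaves with $G\ge g$ put $y^\pm=h$. On the others put $y^+=1$ and $y^-=0$. Let $a_v^\pm=P[y^\pm\mid v]$ and apply \eqref{eq:mean2}. Where $G\ge g$, the integrand in \eqref{eq:mean2} is $h$, as are both integrands in the display. Where $G<g$, we have $R=G/H\le R^0$. The integrand for $y^-$ is then $hR\le hR^0$, and that for $y^+$ is $1-(1-h)R\ge1-(1-h)R^0$. This proves the first claim.

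On a chain, let $a_j=P[y\mid j]$ be either sequence, and let $P_j$ be the probability under $P$ of reaching gate $j$. Then $a_j$ is a convex combination of $a_{j+1}$, with weight $P_{j+1}/P_j$, and a number in $[0,1]$. Hence
\[
|a_{j+1}-a_j|\le1-P_{j+1}/P_j\le\log(P_j/P_{j+1}).
\]
Let $l$ be the last gate with $P_l\ge e^{-b}$, and replace $a_j$ by $a_{j\wedge l}$. The new sequence has total variation at most $b$. If $l=J$ nothing has changed. Otherwise \eqref{eq:mean} changes by
\[
P\big[(y-a_l)(R-R_{l+1})\1\{\text{gate }l+1\text{ is reached}\}\big].
\]
Since $0\le R\le1/g$, this is at most $P_{l+1}/g\le e^{-b}/g$ in absolute value. \qed

\paragraph{Proof of Lemma~\ref{lem:feas}.}
The argument also covers any censoring tree with mechanisms $H\ge g$, provided $\mathcal A_k$ is the set of all coefficients in $[0,1]$ and $\nu_k=0$. We use that version for Theorem~\ref{thm:cox}.

Let $\zeta=(\phi,(a^k)_k)$, which ranges over a compact convex set. For a law $\xi$ on pairs $(k,o)$, with $o$-marginal $\bar Q$, put
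\[
\Phi(\zeta,\xi)=\eta\sum_{k,o}\xi(k,o)D_k(o)-\KL(\xi\,\|\,p\otimes\bar Q).
\]
The Gibbs variational formula, applied at each $o$, gives
\[
\max_\xi\Phi(\zeta,\xi)=\max_o\log\sum_kp_ke^{\eta D_k(o)}.
\]
The function $\Phi$ is continuous and affine in $\zeta$. It is concave in $\xi$, because relative entropy is jointly convex and $\bar Q$ is linear in $\xi$. By the minimax theorem it suffices to prove $\min_\zeta\Phi(\zeta,\xi)\le0$ for every $\xi$. By continuity we may assume that $\xi$ has full support.

Let $Q_k$ be the conditional law of $o$ given $k$. Write $\bar Q=(\bar P,\bar G)$ and $\bar a_v=\bar P[h\mid v]$, and choose $\phi=\psi_{\bar G\vee g,\,\bar a}$. Then $|\phi|\le1/g$ by \eqref{eq:bound}. For each $k$, choose $a^k\in\mathcal A_k$ by Lemma~\ref{lem:sandwich}, applied to $Q_k$ and $\bar a$ with the mechanism and sign of $k$. Combining that lemma with Lemma~\ref{lem:second} gives
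\[
\eta\,Q_kD_k\le\Hel^2(Q_k,\bar Q)\le\KL(Q_k\|\bar Q).
\]
By the chain rule, $\KL(\xi\|p\otimes\bar Q)\ge\sum_k\xi(k)\KL(Q_k\|\bar Q)$. Hence $\Phi(\zeta,\xi)\le0$, and \eqref{eq:feas} is solvable.

Finally, \eqref{eq:feas} says that $\sum_k\exp(\eta\sum_{j\le i}D_{k,j})$ is non-increasing in $i$. It starts at $|\Ecal|$, which proves \eqref{eq:regret}. \qed

\paragraph{Proof of Lemma~\ref{lem:stop}.}
Condition on $q_1,q_2$. Let $\Xi_i^\pm=\sum_{j\le i}(\psi_j^\pm-\E[\psi_j^\pm\mid\Fcal_{j-1}])$. By \eqref{eq:regret} and \eqref{eq:moments},
\begin{equation}\label{eq:track}
\Xi_i^--L-3n\rho\ \le\ W_i-\sum_{j\le i}\mu_j\ \le\ \Xi_i^++L+3n\rho,\qquad i\le3n.
\end{equation}
In batch $l$ we have $\mu_j=\Fb(q_l)-\Fb(q_{l-1})$. Averaging over $\upsilon$ therefore gives $\E[\Fb(\qhat)\mid\tau]=n^{-1}\sum_{j\le\tau}\mu_j$. Since $\tau$ is a bounded stopping time, \eqref{eq:track} yields
\begin{equation}\label{eq:wald}
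|n(1-\cov)-\E W_\tau|\le L+3n\rho.
\end{equation}

\emph{The floor.} If $\beta\le0$, then $\qhat=+\infty$ and $\cov=1$. Otherwise $W_\tau\le\beta+1/g$, and \eqref{eq:wald} gives $1-\cov\le\alpha-6/(ng)+3\rho$.

\emph{The ceiling.} Either $W_\tau\ge\beta$ or $\tau=3n$, so $W_\tau\ge\beta-(\beta-W_{3n})_+$. We have $\sum_{j\le3n}\mu_j=n$ and $\beta+L\le n/2$. By \eqref{eq:track} and the inequality $(x-n/2)_+\le x^2/(2n)$,
\[
\E(\beta-W_{3n})_+\le\E(-\Xi^-_{3n}-n/2)_++3n\rho\le3\Sigma/2+3n\rho .
\]
Substituting in \eqref{eq:wald} gives the ceiling.

\emph{The pilot.} We may assume $\omega\le1/12$. The martingales $\Xi^\pm$ have jumps at most $2/g$ and predictable variation at most $9n/g$. By Freedman's inequality and \eqref{eq:track}, any run of at most $3n$ steps with fixed targets satisfies
\begin{equation}\label{eq:conc}
\max_i\Big|W_i-\sum_{j\le i}\mu_j\Big|\le n\omega
\end{equation}
except with probability $2e^{-z}$. So, except with probability $2/n$, every candidate's estimate is within $\omega$ of its value of $\Fb$.

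The candidates include the $n$ latent scores $V_i$ of the first pilot batch, and the $\Fb(V_i)$ are independent and uniform. By Massart's inequality, except with probability $2/n^2$, every point of $[0,1]$ is within $\omega$ of $\Fb(q)$ for some candidate $q$. On these two events,
\[
\alpha+3\omega\le\Fb(q_2)\le\alpha+9\omega,
\qquad\text{and, if }\alpha>6\omega,\qquad
\alpha-9\omega\le\Fb(q_1)\le\alpha-3\omega .
\]
Now suppose that \eqref{eq:conc} holds in the calibration run. Then $W_{2n}\ge n\{\Fb(q_2)-\omega\}>\beta$, so $\tau\le2n$. If $\alpha>6\omega$, then $W_i\le n(\alpha-2\omega)<\beta$ for all $i\le n$, so $\tau>n$. If $\alpha\le6\omega$, then $q_1=q_0$ and $\Fb(q_1)=0$. In both cases $\qhat\in\{q_1,q_2\}$ and $|\Fb(\qhat)-\alpha|\le9\omega$. The total failure probability is at most $2/n+3/n^2\le4/n$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
We verify \eqref{eq:moments} for $k^\pm=(H,\pm1,b)$, where $H$ satisfies \eqref{eq:net} and
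\[
b=\min\{\lceil\log n\rceil,\ \lfloor\log(1/\delta)\rfloor+1\},
\]
with $b=\lceil\log n\rceil$ if $\delta=0$. Put $d(x)=\sup_u|H(u\mid x)-G(u\mid x)|$.

\emph{Bias.} Condition on the past and on the current subject's $(X,T,\varepsilon)$, which fixes the coefficients $a$. By Assumption~\ref{as:indep}, $Z_j$ has conditional mean $1+e_j$, where $e_j=(G/H)(m\wedge t_j\mid X)-1$. Thus $e_0=0$ and $|e_j|\le d(X)/g$. Summation by parts shows that the conditional mean of $\psi_{H,a}-h$ is
\[
(h-a_J)e_J+\sum_{j<J}(a_{j+1}-a_j)e_j.
\]
Its absolute value is at most $(1+b)d(X)/g$. Since $1+b\le n$ and $e^{-b}\le\delta+1/n$,
\[
\frac{(1+b)(\delta+n^{-2})+e^{-b}}g\le\frac\Pi3+\frac2{ng},
\]
and we take $\rho$ to be the right side.

\emph{Second moment.} By \eqref{eq:bound}, $|\psi_{H,a}|\le\max_jZ_j\le1/H(C\wedge\tstar\mid X)\le1/g$. For every $u\ge0$ we have $\Prob\{G(C\wedge\tstar\mid X)\le u\mid X\}\le u$. Given the past, it follows that $\Prob(|\psi_{H,a}|\ge y)\le1/y+\E d(X)$. Hence the conditional second moment is at most
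\[
1+\int_1^{1/g}2y\{1/y+\E d(X)\}\,dy\le\frac2g+\frac{\delta+n^{-2}}{g^2},
\]
and we take $\Sigma$ to be the right side.

\emph{Conclusion.} The floor now follows from Lemma~\ref{lem:stop}. If $ng<2$, the ceiling and part (ii) are trivial. If $ng\ge2$, then
\[
\frac{3\Sigma}{2n}\le\frac3{ng}+\frac{\delta+n^{-2}}g\le\frac4{ng}+\Pi.
\]
Adding $6\rho=2\Pi+12/(ng)$ and $(2L+7/g)/n$ gives the stated ceiling. When $\delta=0$ we have $\rho=2/(ng)$ and $\Sigma\le3/g$, which gives part (ii). \qed

\paragraph{Proof of Theorem~\ref{thm:cox}.}
Put $g'=e^{-3}g$. Number the subjects in a block $0,\dots,B$, and call subjects $1,\dots,B$ the companions. Targets and pilot scores refer to subject $0$.

\emph{The procedure.} Given the block's covariates, reveal the exits from the risk set in order, without their times, until subject $0$ exits. At an outcome node we learn either that the next exit is a censoring, which leads to a gate, or which nonempty set of subjects next reaches its time $m$. If that set contains subject $0$, we also learn $Y_0$ and are at a complete leaf. At a gate, the censored leaf means that subject $0$ is the one censored. The continuation is an outcome node that names the censored companion. If no companion remains, let the continuation be a complete leaf with $h=0$, which is never observed. This is a finite censoring tree. Since $\Lambda$ is continuous, censorings before $\tstar$ almost surely tie with no other exit.

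For $r'$ in the net and a gate $v$, define
\[
\lambda_v(r')=\frac{r'(X_0)}{\sum_{j\text{ at risk}}r'(X_j)}.
\]
Let $H^{r'}$ at a node be the larger of $g'$ and the product of $1-\lambda_v(r')$ over the gates passed. Run the procedure of Section~\ref{sec:setup} on blocks, with $g'$ in place of $g$, the $2M$ indices $(H^{r'},\pm1)$, unrestricted coefficients in $[0,1]$, and $\nu_k=0$. The proof of Lemma~\ref{lem:feas} gives \eqref{eq:regret}.

Fix $r'$ in the net with $\|\log r'-\log r\|_\infty\le\gamma$, and write $H=H^{r'}$.

\emph{The truncation is rarely active.} Let $A$ be the event that the product of $1-\lambda_v(r')$ over all gates reached is less than $g'$. Put $B_0=Bgs_0/2$. Each companion stays at risk until $\tstar$ with probability at least $gs_0$. By Chernoff's bound, at least $B_0$ do so, except with probability $e^{-B_0/4}$.

Let $f(u)=r(X_0)/\sum_jr(X_j)$, where the sum is over companions at risk at time $u$, and set $f(u)=0$ if there are fewer than $B_0$ of them. Then $f\le\bar r/B_0\le1$. The sum of $f$ over the companions' censoring times has compensator at most $r(X_0)\Lambda(\tstar)\le\log(1/g)$. Its predictable variation is at most $(\bar r/B_0)\log(1/g)$. By Freedman's inequality the sum is at most $\log(1/g)+1$, except with probability $\exp[-B_0/\{2\bar r\log(e/g)\}]$.

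Outside these two exceptional events, a gate reached at time $u$ satisfies
\[
-\log\{1-\lambda_v(r')\}\le\log\{1+e^{2\gamma}f(u)\}\le f(u)+2\gamma .
\]
At most $B+1$ gates are reached, and all but at most one correspond to a companion's censoring. The total is therefore at most $\log(1/g)+2+2\gamma(B+1)\le\log(1/g')$, so $A$ does not occur.

With $\bar n=n\bar r/(gs_0)\ge2$, we conclude that $\Prob(A)\le2\bar n^{-c/8}$. Also $B+1\le(c+2)\bar n^3$, so $\gamma\ge1/\{2(c+2)\bar n^4\}$. For large enough $c$, this gives $\Prob(A)\le\gamma$.

\emph{Moments.} Along the observed path, let $Z$ equal $1/H$ until subject $0$ is censored and $0$ afterwards. Let $dZ_v$ be its increment at gate $v$. With $h=h(X_0,Y_0)$, formula \eqref{eq:psitree} becomes
\[
\psi_{H,a}=h+\sum_{\text{gates reached}}(h-a_v)\,dZ_v .
\]
Condition on the earlier blocks and on all the $(X_j,T_j,\varepsilon_j)$ in the present block. On the time scale $\Lambda$, the censoring clocks are independent exponentials with rates $r(X_j)$. Given the history up to a gate $v$, subject $0$ is therefore the one censored with probability $\lambda_v(r)$. The conditional mean of $dZ_v$ is
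\[
\frac{1-\lambda_v(r)}{H_{v^+}}-\frac1{H_v}
=\frac{(1-H_{v^+}/H_v)-\lambda_v(r)}{H_{v^+}}.
\]
This is always at most $1/g'$ in absolute value. Off $A$, the numerator is $\lambda_v(r')-\lambda_v(r)$. That is at most $\gamma$ in absolute value, because the two log-odds differ by at most $2\gamma$. The expected sum of the absolute conditional means is thus at most
\[
(B+1)\{\gamma+\Prob(A)\}/g'\le1/(ng').
\]
So the first condition in \eqref{eq:moments} holds with $\rho=1/(ng')$, and Lemma~\ref{lem:stop} gives the floor.

The remaining claims are trivial unless $ng'\ge2$. In that case, stopping $Z$ when it first reaches $y$ gives $\Prob(\max Z\ge y)\le(1+\rho)/y\le3/(2y)$. Since $|\psi_{H,a}|\le\max Z\le1/g'$, integration gives the second condition with $\Sigma=3/g'$. Lemma~\ref{lem:stop} now gives the ceiling and the concentration bound. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
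\emph{The score.} Let $U$ be a uniform covariate on $[0,1]$, independent of $Y\in\{0,1\}$. Put $s(X,0)=U/2$ and $s(X,1)=1-U/2$. For $q\in[0,1]$,
\begin{equation}\label{eq:toy}
\Fb(q)=1-q+\{2\Prob(Y=1)-1\}\min(q,1-q).
\end{equation}
Thresholds may be clipped to $[0,1]$ without changing coverage.

\emph{The laws.} Let $X=(U,\xi_1,\dots,\xi_M)$, where the $\xi_k$ are independent uniform signs, and put $\xi_0=0$. Take $T\in\{\tstar/2,2\tstar\}$ and $C\in\{\tstar/4,2\tstar\}$, independent given $X$, with
\[
\Prob_k(C=2\tstar\mid X)=2g(1+\theta\xi_k),\qquad
\Prob_k(Y=0\mid X)=\frac1{2(1+\theta\xi_k)}.
\]
Since $\theta\le1/2$, these are probabilities and $G\ge g$.

Given $X$, the three observable outcomes, namely label $0$, label $1$ and censoring, have probabilities $g$, $g(1+2\theta\xi_k)$ and $1-2g-2g\theta\xi_k$. The one-subject likelihood ratio to $\Prob_0$ is thus $1+\theta\xi_kf$, where $f$ takes the values $0$, $2$ and $-2g/(1-2g)$. Under $\Prob_0$, $f$ is independent of the signs and $\E_0f^2\le6g$. For distinct $k,k'\ge1$, the $N$-subject likelihood ratios therefore satisfy
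\[
\E_0\mathcal L_k\mathcal L_{k'}=1,\qquad \E_0\mathcal L_k^2\le e^{6Ng\theta^2}=M^{1/2}.
\]

\emph{Part {\rm(i)}.} The uniform mixture over $k\ge1$ of the laws of the data has $\chi^2$ divergence at most $M^{-1/2}$ from the law under $\Prob_0$. Their total variation distance is therefore at most $M^{-1/4}/2$. For every $k\ge1$, \eqref{eq:toy} gives
\[
\Fb_k=\Fb_0-\frac{\theta^2}{1-\theta^2}\min(\Fb_0,1-\Fb_0).
\]
This function takes values in $[0,1]$ and does not depend on $k$. Hence
\[
\frac1M\sum_{k\ge1}\cov_k\ge1-\E_0\Fb_1(\qhat)-\tfrac12M^{-1/4},
\]
which proves (i).

\emph{Part {\rm(ii)}.} Fix $\Ghat$, and let $w(X)$ be $1/\Ghat(\tstar\mid X)$ rescaled to have mean $1$. Let $\Delta_w^{(k)}$ be the penalty under $\Prob_k$, for $k\ge1$. Restricting the expectation in \eqref{eq:yz} to $Y=0$ gives
\[
2\Delta_w^{(k)}\ge\E\Big|\frac g{\kappa\Ghat(\tstar\mid X)}-\frac{1-\theta\xi_k}{2(1-\theta^2)}\Big|.
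\]
So $\E|c_kw-(1-\theta\xi_k)|\le4\Delta_w^{(k)}$ for some constant $c_k$. Comparing means gives $|c_k-1|\le4\Delta_w^{(k)}$, and hence $\E|w-(1-\theta\xi_k)|\le8\Delta_w^{(k)}$.

Since $\E|\theta\xi_k-\theta\xi_{k'}|=\theta$ for $k\ne k'$, the events $A_k=\{\Delta_w^{(k)}<\theta/16\}$ are disjoint. Two applications of Cauchy--Schwarz give
\[
\frac1M\sum_{k\ge1}\Prob_k(A_k)\le\frac{M^{1/4}}M\sum_{k\ge1}\Prob_0(A_k)^{1/2}\le M^{-1/4},
\]
which proves (ii). \qed

\paragraph{Proof of Proposition~\ref{prop:no}.}
Let $X=(U,U')$ be uniform on $[0,1]^2$, and use the score leading to \eqref{eq:toy}. Under a reference law, $T$, $C$ and $X$ are independent. The event time is $\tstar/2$ with probability $1/3$ and $2\tstar$ otherwise. The censoring time is $\tstar/4$, $3\tstar/4$ or $2\tstar$, with probabilities $1/4$, $3/8$ and $3/8$. Early censoring, failure, late censoring and observed survival then each have probability $1/4$. Let $\Gcal$ consist of this censoring model and $H\equiv1$.

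To form an alternative, divide the range of $U'$ into $2J$ equal cells and select half of them. On the selected cells, $T=\tstar/2$ and $C$ is uniform on $\{\tstar/4,2\tstar\}$. On the others, $T=2\tstar$ and $C$ is uniform on $\{3\tstar/4,2\tstar\}$. Then $G(m\mid X)\equiv1/2$, so $\Delta_w(1)=0$. Also $\Prob(Y=1)=1/2$, so coverage equals $\E\qhat$ by \eqref{eq:toy}.

Select the cells uniformly at random and let $J\to\infty$ with $N$ fixed. The $N$ subjects fall in distinct cells with probability tending to one, and the types of those cells tend in law to independent fair coins. The mixed law of the observations therefore converges in total variation to the reference law. Property (a) thus forces $\E\qhat\ge1-\alpha$ under the reference law, for every $N$.

Under that law, the coverage of a threshold $q$ is $q+\min(q,1-q)/3$. This function is continuous and strictly increasing, and it equals $1-\alpha$ at some $q^*<1-\alpha$. Property (b) would give $\E\qhat\to q^*$, a contradiction. \qed

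\end{document}
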